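# The optimal rate for the linear part of a semiparametric additive model under an arbitrary error distribution

Claude

*Autonomous unpublished manuscript*

**Abstract** Rank regression is used in semiparametric additive models because it can improve on least squares when the errors are not normal. We determine, up to subpolynomial factors, how large an improvement any method can achieve. We assume that the additive components have Hölder smoothness $r$, the error is independent of the covariates, the design density is bounded above and below, and the conditional density of the linear covariate is known. Let $I(t)$ be the Fisher information of the error after normal noise with standard deviation $t$ has been added. With at least two nonlinear components and any known error distribution, the number of observations needed to estimate the linear coefficient to within $\tau$ is
$$\tau^{o(1)}\inf_{0<t\le1}\frac{\tau^{-2}+t^{-2-1/r}}{I(t)} .$$
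The error need not have a density or a moment. For errors with an atom or a power singularity at an endpoint, this rate is attained without knowing their distribution. The formula can fail with one nonlinear component. For $r\ge1$ and densities that behave like $x^{\alpha-1}$ at an endpoint, $0<\alpha<2$, we find the optimal exponent in that case too. It is strictly better exactly when $\alpha<1/2$, and $\alpha=1/2$ is the threshold at which the Wilcoxon constant $\int f^2$ becomes infinite.

**Keywords** Semiparametric additive model · Minimax rate · Smoothed Fisher information · Irregular errors · Pairwise differences · Information percolation

## 1 Introduction

Suppose that we observe $n$ independent copies of $(X,Z,Y)$ from the semiparametric additive model
$$Y=\beta X+\sum_{j=1}^d g_j(Z_j)+\varepsilon, \tag{1}$$
where $\varepsilon$ is independent of $(X,Z)$ and has distribution $F$. The unknown functions $g_j$ have smoothness $r$. They absorb the intercept, and some of them may be linear or zero. Our target is the linear coefficient $\beta$.

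Yang et al. (2019) fitted such models by penalized Wilcoxon regression on splines. For an error density $f$ with finite Fisher information, they obtained a root-$n$ normal estimate of the linear part, with variance proportional to $(\int f^2)^{-2}$. Its efficiency relative to least squares is at least the constant 0.864 of Hodges and Lehmann (1956). The idea behind this work is that the shape of $F$ carries information which least squares wastes. It leaves open how much information there is.

With finite Fisher information the answer is classical; see Bickel et al. (1993) and, for additive models, Yu et al. (2011). Data-driven scores have been developed for linear regression by Feng et al. (2024) and Tu et al. (2026). However, the exponential errors in the simulations of Yang et al. have infinite Fisher information. So does the parabolic density that attains 0.864, and so does every distribution with an atom.

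Irregular errors are well understood in parametric models (Ibragimov and Has'minskii 1981). Gupta et al. (2022) used smoothed Fisher information to study location estimation. Compton and Valiant (2025), Wang and Gao (2026) and Compton and Schramm (2026) obtained rates governed by the Hellinger modulus for location and linear regression under shape restrictions on $F$. Nonparametric regression with one-sided errors was studied by Hall and Van Keilegom (2009) and Jirak et al. (2014). The closest result that we know is due to Reiß and Selk (2017), who found the rate $n^{-(2r+1)/(2r+2)}$ for linear functionals of a univariate regression function with $r\le 1$ and exponential-type errors. We know of no result that gives the optimal rate for a regression coefficient, in the presence of a nonparametric component, for every $F$.

This paper gives such a result for $d\ge2$, up to subpolynomial factors. The design density is assumed bounded above and below, and the conditional density of $X$ given $Z$ is known. Let $\phi_t$ be the $N(0,t^2)$ density, and put
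$$f_t=F*\phi_t,\qquad I(t)=\int \frac{(f_t')^2}{f_t},\qquad N(\tau)=\inf_{0<t\le 1}\frac{\tau^{-2}+t^{-2-1/r}}{I(t)}. \tag{2}$$
We prove that, when $F$ is known, accuracy $\tau$ requires and is achieved with $N(\tau)\tau^{o(1)}$ observations.

The two terms in (2) have a simple meaning. Using the features of $F$ at scale $t$ gives variance $1/\{nI(t)\}$, which accounts for the first term. Those features can be used only after about $t^{-1/r}$ nuisance coefficients have been learned, from observations that each carry information $t^2I(t)$. This accounts for the second term.

The main work is the lower bound. We show that two unknown additive components hide the fine structure of $F$ as effectively as independent normal noise would, although they have far fewer degrees of freedom than there are observations. The proof extends the information-percolation method of Polyanskiy and Wu (2020) and Abbe and Boix-Adserà (2020) to higher moments, and combines it with the heat equation.

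One component does not always have this effect. For $d=1$, $r\geq1$ and errors with a pole $x^{\alpha-1}$, $\alpha<1/2$, differences of nearly coincident observations give a polynomially faster rate, whose exponent we determine. A second additive component therefore changes the optimal exponent, in contrast with the dimensionality reduction found by Stone (1985) for the regression function.

Section 2 constructs the estimators, and Sect. 3 states the theorems. Section 4 contains examples and Sect. 5 discusses limitations. The proofs are in the Appendix.

## 2 Score-based estimation for additive models

Let $\mathcal H$ be a Hölder ball of order $r>0$ and radius $L$ on $[0,1]$. Its members have derivatives bounded by $L$ up to order $\lfloor r\rfloor$, the largest integer strictly below $r$. The last of these is Hölder continuous of order $r-\lfloor r\rfloor$ with constant $L$. Write $g=\sum_j g_j$, and let $\Theta$ consist of the pairs $(\beta,g)$ with $|\beta|\le1$ and all $g_j\in\mathcal H$.

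Let $w(x\mid z)$ be the conditional density of $X\in[0,1]$ given $Z$, and set
$$W_0=\frac{6X(1-X)}{w(X\mid Z)},\qquad W_1=\frac{6(1-2X)}{w(X\mid Z)} .$$
Take any trial pair $(b,\tilde g)$, and let $R=Y-bX-\tilde g(Z)$. If $\psi$ is bounded with a bounded derivative, integration by parts in $x$ gives
$$E\{W_1\psi(R)\}+(\beta-b)E\{W_0\psi'(R)\}=0. \tag{3}$$
The device comes from average derivative estimation (Powell et al. 1989). Since (3) is exact, the trial pair and the score $\psi$ can be chosen solely to reduce variance.

Fix a small $\zeta>0$. For each dyadic $t\in[n^{-r},1]$, choose a finite net $\mathcal N_t\subset\Theta$ with radius $tn^{-\zeta}$ in the distance $|\beta-b|+\|g-\tilde g\|_\infty$. By the standard entropy bound for Hölder balls we may take $\log|\mathcal N_t|=O(t^{-1/r}n^{\zeta/r})$. Choose also a dictionary $\mathcal D_t$ of functions $\chi$ with $|\chi|\le1$, such that $\log|\mathcal D_t|=O(\log n)$. We use two dictionaries.

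* The *known-error dictionary* contains only $\chi=\frac1{10}\max\{-1,\min(\rho_t,1)\}$, where $\rho_t=-tf_t'/f_t$.
* The *interval dictionary* contains the functions $\pm2^{-j}1_U$. Here $0\le j\le\log_2n$, and $U$ is an interval with endpoints in $(t\mathbb Z\cap[-1/t,1/t])\cup\{-\infty\}$. This dictionary does not depend on $F$.

A candidate consists of a scale $t$, a pair $(b,\tilde g)\in\mathcal N_t$, and a score $\psi=\chi*\phi_t$ with $\chi\in\mathcal D_t$. Associate with it the quantities
$$P=E\{tW_0\psi'(R)\},\qquad S=E\{W_1\psi(R)\},\qquad Q=E\{\psi(R)^2+t^2\psi'(R)^2\}.$$
Hats denote the corresponding averages over the first half of the sample, and tildes those over the second half. Among the candidates satisfying
$$\hat P\ge\max\{\hat Q,\ |\hat S|,\ t^{-1/r}n^{2\zeta/r-1}\}, \tag{4}$$
select one that maximizes $\hat P/t^2$. The estimator is
$$\hat\beta=b-t\,\tilde S/\tilde P. \tag{5}$$
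If no candidate satisfies (4), or if $\tilde P=0$, put $\hat\beta=0$.

For $d=1$ we also use an estimator based on pairwise differences, in the spirit of Honoré and Powell (2005). It subtracts a pilot fit of $g$ and divides the range of $Z$ into very short intervals. It then chooses the slope for which the largest number of intervals contain two almost equal residuals. Its exact definition is given in the proof of Theorem 3.

## 3 Theoretical properties

### 3.1 Two or more nonlinear components

We work under the following assumptions.

(A1) The vector $(X,Z)$ has a density on $[0,1]^{1+d}$ lying between known positive constants $c_1$ and $c_2$. The conditional density $w$ is known.

(A2) The parameter $(\beta,g)$ belongs to $\Theta$. The constants $d$, $r$ and $L$ are fixed and known.

(A3) The error is independent of $(X,Z)$.

For some statements we also use the following condition.

(A4) For some $y_0$ and $0<\alpha<2$, the error has a positive, continuously differentiable density $f$ on $(y_0,\infty)$ and no mass elsewhere. For $0<x\le1$, we have $f(y_0+x)\asymp x^{\alpha-1}$ and $|f'(y_0+x)|\le Cf(y_0+x)/x$. Moreover, $\int_{y_0+1}^\infty (f')^2/f<\infty$.

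Knowledge of $w$ is natural when $X$ is assigned by the experimenter. Condition (A4) covers gamma and Weibull errors with shape $\alpha<2$.

Let $n^*(\tau)$ be the least $n$ for which some estimator, allowed to depend on $F$ and the design distribution, satisfies $\sup_\Theta\Pr(|\hat\beta-\beta|>\tau)\le1/4$.

**Theorem 1** *Assume (A1)–(A3), let $F$ be any probability distribution on $\mathbb R$, and fix $\gamma>0$. The following statements hold as $\tau\to0$.*

(i) *Let $d\ge1$ and $n=\lceil\tau^{-\gamma}N(\tau)\rceil$. With the known-error dictionary and a sufficiently small $\zeta=\zeta(\gamma,r)$, the estimator (5) satisfies $\sup_\Theta\Pr(|\hat\beta-\beta|>\tau)\to0$.*

(ii) *Let $d\ge2$ and $n\le\tau^\gamma N(\tau)$. For every test of $\beta=0$ against $\beta=3\tau$, the two maximal error probabilities have sum at least $1-o(1)$.*

*Consequently, for $d\ge2$,*
$$n^*(\tau)=N(\tau)\,\tau^{o(1)}.$$
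*All these statements are uniform over distributions $F$ for which $I(1)$ is bounded away from zero.*

*Remark 1* Part (ii) says that with fewer observations a linear component of size $3\tau$ cannot even be identified as nonzero. Its proof uses only $g_1$ and $g_2$, so it remains valid when all the other components are known.

The interval dictionary removes the need to know $F$ for two common types of irregularity. Bounds written with $O_p$ are uniform over $\Theta$.

**Theorem 2** *Assume (A1)–(A3). Suppose that $F$ satisfies (A4), or that it has an atom, in which case put $\alpha=0$. Then $I(t)\asymp t^{\alpha-2}$ as $t\to0$. With the interval dictionary and $0<\zeta<r/(6r+3)$,*
$$\hat\beta-\beta=O_p(n^{-\nu+3\zeta}),\qquad \nu=\frac{r+1/2}{\alpha r+1}.$$
*If $d\ge2$, no estimator has error $O_p(n^{-\nu-\gamma})$ for any $\gamma>0$, even when $F$ is known.*

### 3.2 One nonlinear component

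**Theorem 3** *Assume (A1)–(A4), with $d=1$, $r\ge1$ and $F$ known. Put*
$$\nu_1=\frac{r+\max\{1/2,\ 1/(1+2\alpha)\}}{\alpha r+1}.$$
*For every $\gamma>0$, some estimator has error $O_p(n^{-\nu_1+\gamma})$, and none has error $O_p(n^{-\nu_1-\gamma})$.*

Thus $\nu_1>\nu$ exactly when $\alpha<1/2$, and the restriction $d\ge2$ in Theorem 1(ii) cannot be removed.

*Remark 2* Under (A4), $\int f^2$ is finite exactly when $\alpha>1/2$. This integral is the density of $\varepsilon_1-\varepsilon_2$ at zero. When $\alpha<1/2$, that density has a power singularity, so a small number of pairs with nearly equal $Z$ determine $\beta$ very accurately. With two components, a pair must be close in both coordinates, and such pairs are too rare to help.

### 3.3 Efficiency of root-$n$ procedures

**Corollary 1** *Assume (A1)–(A3) and $d\ge2$. For every fixed $F$,*
$$\tau^{-2/(2r+1)+o(1)}\le n^*(\tau)\le\tau^{-2+o(1)}.$$
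*Moreover, $n^*(\tau)=\tau^{-2+o(1)}$ if and only if $I(t)=t^{-o(1)}$ as $t\to0$.*

The corollary describes exactly when the root-$n$ exponent, and hence that of Wilcoxon regression in its regular regime, is optimal. It also shows that no error distribution allows an exponent larger than $r+1/2$.

## 4 Examples

*Example 1* For exponential errors and $r=2$, the optimal rate is $n^{-5/6+o(1)}$ for every $d\ge1$. If $g$ were known, the rate would be $n^{-1}$. The nuisance components therefore cost a power of $n$, even when $X$ is independent of $Z$.

*Example 2* For gamma errors with shape $1/4$ and $r=2$, the optimal exponent is $16/9$ when $d=1$. It is $5/3$ when $d\ge2$.

*Example 3* Let $d\ge2$, and let $F$ be the discrete normal distribution on $h\mathbb Z$, with weights proportional to $\phi_1(kh)$. Suppose that $h$ is a fixed positive power of $\tau$.

The inequality $I(t)\ge(E\psi')^2/E\psi^2$, with expectations under $f_t$ and $\psi(y)=\sin(2\pi y/h)$, gives $t^2I(t)\ge e^{-4\pi^2}$ for $t\le h$. Poisson summation gives $I(t)=O(1)$ for $h^{1-\eta}\le t\le1$ and any fixed $\eta>0$. Together with $t^2I(t)\le1$, these bounds yield
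$$n^*(\tau)=\tau^{o(1)}\min\{\tau^{-2},\ h^{-1/r}+\tau^{-2/(2r+1)}\}.$$
Up to subpolynomial factors, the best accuracy jumps from $n^{-1/2}$ to $n^{-r-1/2}$ as $n$ passes $h^{-1/r}$. Below this threshold the discreteness of the errors does not improve the exponent, although $F$ is singular to almost all of its translates.

## 5 Concluding remarks

With two or more nonlinear components, the single function $I(t)$ determines the optimal polynomial order of accuracy for every error distribution. With one component a second mechanism appears, at the threshold where the Wilcoxon constant diverges.

The results have several limits. They do not identify logarithmic factors or constants. The upper bound in Theorem 1 uses knowledge of $w$ and $F$, and we remove knowledge of $F$ only for the classes in Theorem 2. The estimators search over nets and are not computationally efficient. Finally, we have not found a formula for $d=1$ that covers every $F$.

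## Appendix

We write $a\lesssim b$ for $a\le Cb$, with $C$ independent of $n$, $\tau$ and the scale variables. The squared Hellinger distance is $\int(\sqrt p-\sqrt{p'})^2$, and it is subadditive over products. Between a density with Fisher information $J$ and its translate by $u$, it is at most $u^2J/4$.

Fisher information is convex and decreases under convolution. Hence $I$ is nonincreasing and $t^2I(t)\le1$. If $\xi\sim N(0,1)$ is independent of $\varepsilon$, then $\rho_t(\varepsilon+t\xi)=E(\xi\mid\varepsilon+t\xi)$. Under $f_t$, therefore, $E\rho_t^2=t^2I(t)$, and each moment of $\rho_t$ is bounded by a universal constant.

Put $\delta=\tau^{2r/(2r+1)}$, so that $\tau^{-2}=\delta^{-2-1/r}$. The choice $t=1$ in (2), and the bound $t^2I(t)\le1$, give
$$\tau^{-2/(2r+1)}\le N(\tau)\le2\tau^{-2}/I(1). \tag{6}$$

Fix a smooth function $B$ with values in $[0,1]$, equal to one on $[0,1]$ and zero outside $(-1,2)$. Let $\varpi$ be the density proportional to $\exp\{-1/(1-\theta^2)\}$ on $(-1,1)$. Each ratio $\varpi^{(a)}/\varpi$ has moments of all orders under $\varpi$.

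The first lemma compares weakly informative observations with a few exact ones. For $q=2$ it is the comparison underlying information percolation; see Polyanskiy and Wu (2020) and, for the role of the Hellinger diameter, Ordentlich and Polyanskiy (2022).

**Lemma 1** *Let $q\ge2$ and $E|H|^q<\infty$, and let $\mathcal O$ be side information. Given $(H,\mathcal O,u_1,\dots,u_n)$, let $V_1,\dots,V_n$ be independent, with the law of $V_i$ depending only on $(\mathcal O,u_i)$. Suppose that changing $u_i$ within its range changes this law by at most $h$ in squared Hellinger distance. Let $\mathcal S$ be an independent random set containing each index independently with probability $\omega=\min(1,C_qh)$, where $C_q$ is a suitable constant. Then*
$$E|E(H\mid\mathcal O,V_1,\dots,V_n)|^q\le E|E(H\mid\mathcal O,\mathcal S,(u_i)_{i\in\mathcal S})|^q .$$

*Proof* First consider one observation $V$ and no side information. For a function $v$ of $V$, put $a(u)=E\{v(V)\mid u\}$ and $a_2(u)=E\{v(V)^2\mid u\}$. The Cauchy–Schwarz inequality gives
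$$|a(u)-a(u')|^2\le2h\{a_2(u)+a_2(u')\}.$$
Hence $\operatorname{Var}a(u)\le2hEv(V)^2$. By duality, the operator $T\varphi=E\{\varphi(u)-E\varphi(u)\mid V\}$ has $L^2$ norm at most $\sqrt{2h}$. Its $L^\infty$ norm is at most 2. The Riesz–Thorin theorem now gives $E|T\varphi|^q\lesssim hE|\varphi|^q$.

Take $c=EH$ and $\varphi(u)=E(H\mid u)-c$. With constants depending only on $q$,
$$|c+x|^q-|c|^q-q|c|^{q-2}cx\ \asymp\ |c|^{q-2}x^2+|x|^q .$$
Both $\varphi$ and $T\varphi$ are centered, so the two contraction bounds imply
$$E|c+T\varphi|^q-|c|^q\le C_qh\{E|c+\varphi|^q-|c|^q\}.$$
By Jensen's inequality this also holds with $C_qh$ replaced by 1. This proves the claim for one observation. In general, replace the observations one at a time, conditioning at each step on $\mathcal O$ and on all the other current observations. □

The next lemma is the only place where two components are needed.

**Lemma 2** *Let $d\ge2$, and let $\mathcal S$ contain each of $1,\dots,n-1$ independently with probability $\omega$, independently of the design. Suppose that $\lambda=n\omega/K\lesssim K^{-c}$ for an integer $K$ and a fixed $c>0$. Outside an event of probability $O(1/K)$, some linear combination of the functions*
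$$B(Kz_j-k),\qquad j=1,2,\quad 0\le k<K,$$
*equals 1 at $Z_n$ and 0 at every $Z_i$, $i\in\mathcal S$. It has $O(1)$ nonzero coefficients, each of size $O(1)$.*

*Proof* Join $i,i'\in\mathcal S\cup\{n\}$ by an edge of color $j\in\{1,2\}$ if $|Z_{ij}-Z_{i'j}|\le2/K$. Let $\mathcal K$ be the connected component of $n$, and fix an integer $D\ge1/c$.

Consider a specified graph of bounded size in which each color forms a forest. If it has $e$ edges, the probability that its distance constraints hold is $O(K^{-e})$. Indeed, the design density is bounded, and the two coordinates are independent under Lebesgue measure.

If $|\mathcal K|>D$, there is a tree on $n$ and $D$ other points of $\mathcal S$. This has probability $O(\lambda^D)=O(1/K)$. Suppose instead that $|\mathcal K|\le D$ and that $\mathcal K$ contains a cycle using both colors, where a double edge counts as a cycle. Then $\mathcal K$ has a connected spanning subgraph whose only cycle is this one. With $a$ points besides $n$, the subgraph has $a+1$ edges. The total probability is therefore $O(\sum_{a<D}\lambda^a/K)=O(1/K)$.

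Exclude these two events. Every nonempty $T\subset\mathcal K$ then contains a point with no neighbor in $T$ in one of the two colors. Otherwise, spanning forests of the two colors on $T$ would each have at least $|T|/2$ edges, and their union would contain a cycle using both colors.

Remove such points successively. To each removed point attach the function $B(Kz_j-k)$ of the corresponding color whose plateau contains that point. This function equals one there. It vanishes at all points removed later and at all points of $\mathcal S\setminus\mathcal K$. The interpolation equations on $\mathcal K$ are thus triangular, with unit diagonal and entries in $[0,1]$. Their solution is bounded by $2^D$. □

**Lemma 3** *Let $p^+$ and $p^-$ be densities on $\mathbb R^n$, each the convolution of a probability measure with a nondegenerate normal law. Put $p=(p^++p^-)/2$ and $\mu=(p^+-p^-)/(2p)$. Let $\mu_0$ be a function of $y_1,\dots,y_{n-1}$ with $|\mu_0|\le1$, and let $\partial=\ell\,\partial/\partial y_n$ for some $\ell>0$. For every integer $m\ge2$,*
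$$E(\partial\mu)^2\le C_m\{E(\mu-\mu_0)^2+\mathcal E\},\qquad \mathcal E=\sum_\pm\sum_{a=2}^mE_\pm\Big|\frac{\partial^ap^\pm}{p^\pm}\Big|^{2m/a}.$$
*Here $E$ and $E_\pm$ denote expectations under $p$ and $p^\pm$.*

*Proof* The ratios $\partial^ap^\pm/p^\pm$ are conditional expectations of polynomials in normal variables. They have all moments, which justifies the integrations by parts below.

For $\rho=\partial p^\pm/p^\pm$, an integration by parts of the kind used by Lions and Toscani (1995) gives
$$(2m-2)E_\pm\rho^{2m}=(2m-1)E_\pm(\rho^{2m-2}\partial^2p^\pm/p^\pm).$$
Hölder's inequality then yields $E_\pm\rho^{2m}\lesssim\mathcal E$. Put
$$V=\max_{\pm}\max_{1\le a\le m}|\partial^ap^\pm/p|^{1/a}.$$
Since $p^\pm\le2p$, we have $EV^{2m}\lesssim\mathcal E$.

Let $G=\mu-\mu_0$ and $x_a=\{E(\partial^aG)^2\}^{1/2}$. The quotient rule gives $|\partial^aG|\lesssim V^a$ for $0\le a\le m$, so $x_m^2\lesssim\mathcal E$. For $1\le a<m$, integrate by parts and separate the events $V\le1$ and $V>1$:
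$$x_a^2=-E(\partial^{a-1}G\,\partial^{a+1}G)-E(\partial^{a-1}G\,\partial^aG\,\partial p/p)\le x_{a-1}x_{a+1}+x_{a-1}x_a+C\mathcal E .$$
The numbers $M_a=x_a+x_0+\sqrt{\mathcal E}$ therefore satisfy $M_m\lesssim M_{m-1}$ and
$$M_a/M_{a-1}\lesssim1+M_{a+1}/M_a,\qquad 1\le a<m.$$
Downward induction gives $M_1\lesssim M_0$, which is the claim. □

*Proof of Theorem 1(ii)* Write $n_0$ for the given sample size. We will average over $n_0\le n<2n_0$.

*Step 1: bounds at all small scales.* By (6), $n\le\tau^{-2}$ for small $\tau$. For $s\le\delta$, definition (2) gives $N(\tau)\le2s^{-2-1/r}/I(s)$, and hence $ns^2I(s)\le4\tau^\gamma s^{-1/r}$. We use this when $s\ge\tau^{4r}$. When $s<\tau^{4r}$, we use $ns^2I(s)\le n\le s^{-1/(2r)}$. With $\kappa=\min(\gamma,1)/(4r)$, it follows that
$$ns^2I(s)\le4s^{\kappa-1/r},\qquad n\le s^{-2-1/r},\qquad 0<s\le\delta. \tag{7}$$

*Step 2: the prior.* Let $\sigma$ be a uniform random sign and put $\beta=3\tau(1+\sigma)/2$. Set $g_j=0$ for $j>2$, and
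$$g_j(z)=\sum_{l\ge1}A_l\sum_{k=0}^{2^l-1}\theta_{jlk}B(2^lz-k),\qquad A_l=c_0l^{-2}2^{-lr},\quad j=1,2,$$
where the $\theta_{jlk}$ are independent with density $\varpi$. Level $l$ has Hölder norm $O(c_0l^{-2})$, so $g_j\in\mathcal H$ for a small enough $c_0$.

Let $Y_i^s=Y_i+s\xi_i$, with independent standard normal $\xi_i$. Denote by $p^\pm$ the density of $(Y_1^s,\dots,Y_n^s)$ given the design and $\sigma=\pm1$. Put
$$\mu_{n,s}=E(\sigma\mid\text{design},Y_1^s,\dots,Y_n^s),\qquad D_n(s)=E\mu_{n,s}^2 .$$
The total variation distance between the two mixture laws of the original data is $E|\mu_{n_0,0}|$. It therefore suffices to prove that $D_{n_0}(0)\to0$.

*Step 3: the moments in Lemma 3.* Fix $s\le\delta$ and take $\ell=s\log(1/s)$. Put $\eta=\kappa/(4+2/r)$, and fix an integer $m\ge\max\{2,2/(\eta r)\}$. We claim that
$$nE\mathcal E\lesssim1, \tag{8}$$
where $E$ averages over the design.

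Choose the level $l$ for which $2^{-lr}\le s^{1-\eta}<2^{-(l-1)r}$, and write $K=2^l$ and $A=A_l$. Let $u_i$ be the contribution of this level to $g(Z_i)$, so that $|u_i|\le8A$. Let $\mathcal C$ consist of the design, $\sigma$, and the coefficients at all other levels.

Put $s'=s/\sqrt2$ and split $s\xi_n=s'\xi'+s'\xi''$ into independent normal parts. Then $Y_n^s$ is the sum of a $\mathcal C$-measurable term and
$$U=u_n+s'\xi',\qquad \varepsilon'=\varepsilon_n+s'\xi''.$$

Fix $2\le a\le m$ and $q=2m/a$. In the convolution defining $p^\pm$, place $a-1$ derivatives on the density of $s'\xi'$ and one on the density of $\varepsilon'$. Up to sign, this represents $(s')^a(\partial/\partial y_n)^ap^\pm/p^\pm$ as the conditional expectation of $H\rho_{s'}(\varepsilon')$ given the design, $\sigma$ and the responses. Here $H=\mathrm{He}_{a-1}(\xi')$ is a Hermite polynomial. The variable $\varepsilon'$ is independent of $(H,\mathcal C,U,Y_1^s,\dots,Y_{n-1}^s)$. Jensen's inequality thus gives
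$$\sum_\pm EE_\pm\Big|\frac{\partial^ap^\pm}{p^\pm}\Big|^q\lesssim\{\log(1/s)\}^{2m}\,T_1T_2, \tag{9}$$
where
$$T_1=E|\rho_{s'}(\varepsilon')|^q,\qquad T_2=E|E(H\mid\mathcal C,U,Y_1^s,\dots,Y_{n-1}^s)|^q .$$

All moments of $\rho_{s'}$ are bounded. Hölder's inequality therefore gives $T_1\lesssim\{(s')^2I(s')\}^{1-c}$ for every fixed $c\in(0,1)$. Taking $c=\kappa/(8+4/r)$ and using (7), we obtain
$$nT_1\lesssim s^{3\kappa/4-1/r}. \tag{10}$$

To bound $T_2$, apply Lemma 1 with $\mathcal O=(\mathcal C,U)$ and $h=64A^2I(s)$. By (7), the resulting probability $\omega$ satisfies
$$n\omega/K\lesssim s^{\kappa-\eta(2+1/r)}=s^{\kappa/2}.$$
Lemma 2 therefore applies. On its exceptional event, which depends only on the design and $\mathcal S$, we use $E|H|^q\lesssim1$.

Off that event, let $v$ be the coefficient vector from Lemma 2, and let $\Pi$ be the joint density of the level-$l$ coefficients. Moving these coefficients by $xv/A$ increases $U$ by $x$ and leaves $u_{\mathcal S}=(u_i)_{i\in\mathcal S}$ unchanged. For smooth compactly supported $\varphi$, conditionally on $\mathcal C$ and $\mathcal S$,
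$$E\{H\varphi(U,u_{\mathcal S})\}=(s')^{a-1}E\,\partial_U^{a-1}\varphi=(-s'/A)^{a-1}E\{\varphi(U,u_{\mathcal S})\,\partial_v^{a-1}\Pi/\Pi\}.$$
The conditional $L^q$ norm of $E(H\mid\mathcal C,\mathcal S,U,u_{\mathcal S})$ is consequently $O\{(s/A)^{a-1}\}$. Since $(a-1)q\ge m$ and $s/A\lesssim s^{\eta/2}$, we get
$$T_2\lesssim s^{\eta m/2}+K^{-1}\lesssim s^{(1-\eta)/r}. \tag{11}$$
As $\eta/r\le\kappa/2$, inequalities (9)–(11) prove (8).

*Step 4: removing the added noise.* Given the design, $p^+$ and $p^-$ solve the heat equation in $s^2$. Differentiate $\int(p^+-p^-)^2/(4p)$ and integrate by parts. Using exchangeability of the observations, we obtain
$$-sD_n'(s)=2s^2E|\nabla\mu_{n,s}|^2=2ns^2E(\partial\mu_{n,s}/\partial y_n)^2 .$$
Apply Lemma 3 with $\mu_0=\mu_{n-1,s}$. The martingale property gives $E(\mu_{n,s}-\mu_{n-1,s})^2=D_n(s)-D_{n-1}(s)$. With (8), this yields
$$-sD_n'(s)\lesssim\frac{n\{D_n(s)-D_{n-1}(s)\}+1}{\log^2(1/s)} .$$

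Let $\bar D$ be the average of $D_n$ over $n_0\le n<2n_0$. The increments $D_n-D_{n-1}$ are nonnegative and sum to at most one. Hence $-s\bar D'(s)\lesssim\log^{-2}(1/s)$, and integration gives
$$\limsup_{s\to0}\bar D(s)\le\bar D(\delta)+C/\log(1/\delta).$$

The quantity $D_n(s)$ is the supremum of $E(2\sigma\varphi-\varphi^2)$ over bounded continuous functions $\varphi$ of the data. It is therefore lower semicontinuous at $s=0$. Also $D_{n_0}(0)\le\bar D(0)$.

Finally, $D_n(\delta)$ is at most the expected squared Hellinger distance between $p^+$ and $p^-$. Revealing $g$ can only increase this distance, so by (7),
$$D_n(\delta)\le\tfrac94n\tau^2I(\delta)\le9\delta^\kappa .$$
We conclude that $D_{n_0}(0)\lesssim\delta^\kappa+1/\log(1/\delta)\to0$. □

The upper bounds rest on the following property of the estimator (5).

**Lemma 4** *Suppose that for some dyadic $t\in[n^{-r},1]$ and $\chi\in\mathcal D_t$, the number $\Gamma=-t\int\chi f_t'$ satisfies*
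$$\Gamma\ge10\int\chi^2f_t,\qquad \Gamma\ge n^{-\zeta/2}t^2I(t/2),\qquad \Gamma\ge2t^{-1/r}n^{2\zeta/r-1}. \tag{12}$$
*Then $\hat\beta-\beta=O_p(t/\sqrt{n\Gamma})$.*

*Proof* For each candidate, the summands defining $\hat P,\hat S,\hat Q$ are bounded and have variance $O(Q)$. Apply Bernstein's inequality and a union bound. With probability tending to one, uniformly over the candidates at every scale $s$,
$$|\hat P-P|+|\hat S-S|+|\hat Q-Q|=o(Q+s^{-1/r}n^{2\zeta/r-1}). \tag{13}$$

Consider a candidate at scale $s$ that satisfies (4). By (13), we have $P=\hat P\{1+o(1)\}$, $Q+|S|\lesssim P$ and $nP\to\infty$. Identity (3) gives $|\beta-b|=s|S|/P\lesssim s$.

Condition on the first half of the sample. For the selected candidate, $\tilde P/P\to1$ in probability, and
$$\hat\beta-\beta=-\{s\tilde S+(\beta-b)\tilde P\}/\tilde P .$$
The numerator has mean zero by (3), and variance $O(s^2P/n)$. Thus $\hat\beta-\beta=O_p\{(n\hat P/s^2)^{-1/2}\}$. It remains to exhibit a candidate at scale $t$ that satisfies (4) with $\hat P\ge\Gamma/2$.

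Use $\chi$ and the point of $\mathcal N_t$ nearest to the truth. Its residual is $\varepsilon+u(X,Z)$, with $|u|\le tn^{-\zeta}$. For a real $u$ in this range, set
$$\Gamma(u)=tE\psi'(\varepsilon+u)=-t\int\chi(y)f_t'(y-u)\,dy,\qquad J(u)=\int\chi(y)^2f_t(y-u)\,dy .$$
The Hellinger bound for translates and (12) give
$$J(u)\le2J(0)+u^2I(t)/2\le\{1/5+o(1)\}\Gamma.$$
Both $\psi^2$ and $t^2(\psi')^2$ are at most $\chi^2*\phi_t$. Hence $Q\le\{2/5+o(1)\}\Gamma$.

Next write $f_t''=f_{t/2}'*\phi_{\sqrt3t/2}'$. The Cauchy–Schwarz inequality gives $\int(f_t'')^2/f_t\lesssim I(t/2)/t^2$, and then
$$|\Gamma(u)-\Gamma|\lesssim|u|\{\Gamma I(t/2)\}^{1/2}\le n^{-3\zeta/4}\Gamma .$$
Since $W_0\ge0$ and $EW_0=1$, it follows that $P=\Gamma\{1+o(1)\}$. By (3), $|S|\le n^{-\zeta}P$. Now (12) and (13) show that this candidate has the required properties. □

*Proof of Theorem 1(i)* Choose a dyadic $t\le\delta$ that minimizes $t^{-2-1/r}/I(t)$. A minimizer exists because this expression is at least $t^{-1/r}$. Comparison with $t/2$ gives $I(t/2)\lesssim I(t)$. Since $I$ is nonincreasing, the minimum is $O\{N(\tau)\}$. Therefore
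$$nI(t)\gtrsim\tau^{-\gamma}t^{-2-1/r}\ge\tau^{-\gamma-2}. \tag{14}$$
In particular, $t\ge n^{-r}$ and $t^2I(t)\ge1/n$ for small $\tau$.

For the known-error dictionary, $10\Gamma=E\min(\rho_t^2,|\rho_t|)$, which gives the first condition in (12). With $M=n^{\zeta/4}$,
$$t^2I(t)=E\rho_t^2\le10M\Gamma+E(\rho_t^2;|\rho_t|>M).$$
The last term is $o(1/n)$, because all moments of $\rho_t$ are bounded. Hence $\Gamma\gtrsim n^{-\zeta/4}t^2I(t)$, and the second condition follows.

By (6), $n\le\tau^{-3-\gamma}$. For small $\zeta$, inequality (14) thus gives the third condition, as well as
$$t/\sqrt{n\Gamma}\lesssim n^{\zeta/8}\tau^{1+\gamma/2}=o(\tau).$$
Lemma 4 proves (i).

The statement about $n^*(\tau)$ follows from (i) and (ii), since an estimator accurate to within $\tau$ yields a test of $0$ against $3\tau$. In both parts the constants depend on $F$ only through a lower bound for $I(1)$. □

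*Proof of Theorem 2* Assume first (A4). Choose a smooth partition of unity $\sum_{l\ge0}\eta_l^2=1$ on $(0,\infty)$ with $|\eta_l'|\lesssim2^l$ and $\eta_l(2^{-l})=1$. Let $\eta_0$ be supported in $[1/2,\infty)$, and let $\eta_l$ be supported in $[2^{-l-1},2^{-l+1}]$ for $l\ge1$. Normalizing the functions $f(y)\eta_l(y-y_0)^2$ gives
$$F=\sum_{l\ge0}\pi_lF_l,\qquad \pi_l\asymp2^{-l\alpha}, \tag{15}$$
where $F_l$ has Fisher information $O(4^l)$. By convexity,
$$I(t)\lesssim\sum_l\pi_l\min(4^l,t^{-2})\lesssim t^{\alpha-2}.$$

Take $y\in t\mathbb Z\cap[y_0,y_0+t]$ and $\chi=-c1_{(-\infty,y]}$, with $c$ a small dyadic constant. Then
$$\Gamma=ctf_t(y)\gtrsim ct^\alpha,\qquad \int\chi^2f_t\lesssim c^2t^\alpha .$$

Suppose instead that $F$ has an atom of mass $a$ at $y_0$. Take $y\in t\mathbb Z$ within $t/2$ of $y_0$, and $\chi=c1_{(y,y+3t]}$. Dominated convergence gives
$$\Gamma\ge ca\{\phi_1(1/2)-\phi_1(5/2)\}-o(1).$$
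The same two bounds therefore hold with $\alpha=0$.

In both cases, $t^2I(t)\ge\Gamma^2/\int\chi^2f_t\gtrsim t^\alpha$. This proves $I(t)\asymp t^{\alpha-2}$. For small $c$ and a dyadic $t\asymp n^{-r/(\alpha r+1)+3\zeta}$, all the conditions in (12) hold when $n$ is large. Lemma 4 gives the stated error bound. Finally, $N(\tau)\asymp\tau^{-1/\nu}$, so Theorem 1(ii) gives the lower bound. □

*Proof of Theorem 3* We may take $y_0=0$. Throughout, $\zeta>0$ is an arbitrarily small constant.

*Upper bound.* For $\alpha\ge1/2$, use Theorem 2. Let $\alpha<1/2$, and put
$$t=n^{-r/(\alpha r+1)+\zeta},\qquad s=n^{-\nu_1+2\zeta},\qquad K=\lceil t^{-1/r}\rceil .$$

Take a $t$-net of $\Theta$ of logarithmic size $O(K)$. From it, select the pair $(\tilde b,\tilde g)$ that puts the most first-half residuals in $[-t,2t]$. The net point nearest to the truth puts a residual there with probability at least $F((0,t])\gtrsim t^\alpha$. Since $nt^\alpha/K\to\infty$, Bernstein's inequality shows that the selected pair has the same property, up to a constant, with probability tending to one.

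By (A4), $f$ is bounded on $[1,\infty)$. Hence $\Pr(\varepsilon+u\in[-t,2t])$ is always $O(t^\alpha)$, and it is $O\{t^\alpha(M^{\alpha-1}+t^{1-\alpha})\}$ when $|u|\ge Mt$ and $M\ge4$. Write $e=g-\tilde g$. For a large constant $M$, it follows that
$$\Pr\{|(\beta-\tilde b)X+e(Z)|\le Mt\}\gtrsim1 .$$
The design density is bounded, so $|\beta-\tilde b|\lesssim t$. Consequently $|e|\lesssim t$ on a set whose length is bounded below.

Divide $[0,1]$ into $K$ equal cells. In a fixed fraction of them, which we call good, $|e|\lesssim t$ on a fixed fraction of the cell. On any cell, the Taylor remainder of $e$ is $O(t)$ and has Lipschitz constant $O(tK)$. The Remez and Markov inequalities, applied to the Taylor polynomial, show that $e$ has Lipschitz constant $O(tK)$ on each good cell.

Divide every cell into $\lceil t/s\rceil$ equal subcells, of length $h\asymp s/(tK)$. On the second half of the sample put $R_i=Y_i-\tilde g(Z_i)$. Call a pair $i\ne i'$ *concordant for $b$* if $Z_i$ and $Z_{i'}$ lie in the same subcell and
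$$|R_i-R_{i'}-b(X_i-X_{i'})|\le C_0s,$$
where $C_0$ is a large constant. Let $M(b)$ count the subcells containing such a pair. The estimator maximizes $M(b)$ over $s\mathbb Z\cap[-1,1]$.

Put $\Lambda=n^2hs^{2\alpha}$. Our choices give $\Lambda\gtrsim n^\zeta$ and, for small $\zeta$, $nhs^\alpha\to0$. Let $b_0$ be a grid point within $s$ of $\beta$. A subcell of a good cell contributes to $M(b_0)$ whenever it contains two observations with errors in $(0,s]$. The number of such subcells has mean of order $h^{-1}(nhs^\alpha)^2=\Lambda$. Its variance is at most its mean, by negative association of multinomial counts (Joag-Dev and Proschan 1983). Thus $M(b_0)\ge c\Lambda$ with probability tending to one.

For a partition of the line into intervals $J_k$ of length $u\lesssim1$, condition (A4) and $\alpha<1/2$ give $\sum_kF(J_k)^2\lesssim u^{2\alpha}$. By Cauchy–Schwarz, every interval of length $u$ then has probability $O(u^{2\alpha})$ under the law of $\varepsilon_1-\varepsilon_2$.

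Let $u=|b-\beta|\ge C_1s$, with $C_1\ge C_0$. Given the $Z$'s, concordance forces $\varepsilon_i-\varepsilon_{i'}$ into an interval of length $O(u)$. Given also the errors and $X_{i'}$, it forces $X_i$ into an interval of length $O(s/u)$. The expected number of concordant pairs is therefore at most
$$Cn^2h(s/u)u^{2\alpha}\le CC_1^{2\alpha-1}\Lambda.$$
Pairs in different subcells use different observations, so
$$\Pr\{M(b)\ge k\}\le(CC_1^{2\alpha-1}\Lambda)^k/k! .$$
For $k=\lceil c\Lambda\rceil$ and large $C_1$, this is at most $2^{-k}$. A union bound over the grid shows that the estimator has error at most $C_1s$, with probability tending to one.

*Lower bound.* Now put $t=n^{-r/(\alpha r+1)-\zeta}$ and $K=\lceil t^{-1/r}\rceil$. Then $\lambda=nt^\alpha/K$ tends to zero polynomially. Reveal the mixture label $l_i$ of each error in (15), and set $u_i=t^24^{l_i}$. Call $i$ *special* if $u_i>1$. We have
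$$\Pr(u_i>T)\lesssim t^\alpha T^{-\alpha/2}\quad(T\ge1),\qquad E(u_i;u_i\le1)\lesssim t^\alpha .$$

Fix $D$ so large that $K\lambda^D\to0$. With probability tending to one, every interval of length $4/K$ contains at most $D$ special design points. By a Chernoff bound, the sum of $u_i$ over the nonspecial points in each such interval is also $O(\log n)$. We work on this event.

Use the prior
$$g(z)=c_0t\sum_{k=0}^{K-1}\sum_{a=0}^{D-1}\theta_{ka}B(Kz-k)(Kz-k)^a,$$
with independent coefficients of density $\varpi$. It is supported in $\mathcal H$ when $c_0$ is small.

For a special $i$, let $\mathcal I_i$ be the set of other special points within distance $2/K$ of $Z_i$, and put
$$L_i=\prod_{j\in\mathcal I_i}\frac{2}{K|Z_i-Z_j|}.$$
Choose $k$ with $KZ_i-k\in[0,1]$. For a polynomial $P_i$ of degree below $D$, define $v_i(z)=B(Kz-k)P_i(Kz-k)$ and its cost
$$c_i=\|P_i\|^2+\sum_{j\text{ special}}u_j\{1(j=i)-v_i(Z_j)\}^2,$$
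where $\|P_i\|$ is the Euclidean norm of the coefficients.

Take the cheapest of three choices: $P_i=0$, $P_i=1$, or the Lagrange polynomial for which $v_i(Z_i)=1$ and $v_i(Z_j)=0$ for $j\in\mathcal I_i$. This gives
$$c_i\lesssim\min\Big\{u_i,\ 1+\max_{j\in\mathcal I_i}u_j,\ L_i^2\Big\}. \tag{16}$$

The function $|x|^{\zeta-1}$ is locally integrable. By independence of the observations and a union bound over $j$, for $T\ge1$,
$$E\Big[L_i^{1-\zeta}1\Big\{\max_{j\in\mathcal I_i}u_j>T\Big\}\,\Big|\,Z_i,u_i\Big]\lesssim\lambda T^{-\alpha/2}(1+Ct^\alpha/K)^n\lesssim T^{-\alpha/2}.$$
By (16) and Markov's inequality, the expected number of $i$ with $c_i>T$ is $O(KT^{-\alpha-(1-\zeta)/2})$.

Put $q=\min(1,\alpha+1/2-\zeta)$. Integrating this tail bound gives $E\sum_ic_i^q\lesssim K$ on our event. Since $q\le1$, it follows that $\sum_ic_i=O_p(K^{1/q})$.

Let $v=\sum_{i\text{ special}}X_iv_i$, with coefficient vector $\mathbf v$. At any point at most $D$ of the $v_i$ are nonzero. Cauchy–Schwarz therefore gives
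$$\mathcal T:=\|\mathbf v\|^2+\sum_{j=1}^nu_j\{X_j-v(Z_j)\}^2\lesssim\sum_{j\text{ nonspecial}}u_j+\log n\sum_ic_i=O_p(K^{1/q}\log n).$$

Condition on the design and the labels. Changing $\beta$ from $0$ to $b$ has the same effect on the responses as shifting $\theta$ by $b\mathbf v/(c_0t)$ and each $\varepsilon_j$ by $b\{X_j-v(Z_j)\}$. By (15), the squared Hellinger distance between the two conditional mixture laws is thus $O(b^2\mathcal T/t^2)$. This tends to zero in probability for
$$b=tK^{-1/(2q)}/\log n.$$
The two values of $\beta$ are then asymptotically indistinguishable. As $\zeta\to0$, the exponent of $n$ in $b$ tends to $-\nu_1$, which completes the proof. □

*Proof of Corollary 1* The two bounds follow from (6) and Theorem 1. Suppose that $I(t)\lesssim t^{-c}$ for every $c>0$. Considering $t\le\delta$ and $t>\delta$ separately in (2) gives $N(\tau)\gtrsim\tau^{-2}\delta^c$ for all small $c$. Conversely, suppose that $I(t_k)\ge t_k^{-c}$ for some $c>0$ along a sequence $t_k\to0$. At $\tau_k=t_k^{1+1/(2r)}$ we then have $N(\tau_k)\le2\tau_k^{-2}t_k^c$. Theorem 1 gives the equivalence. □
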